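# Near-Optimal Password Policies from Positive Rules: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blocki, Komanduri, Procaccia and Sheffet showed how to learn a password composition policy from samples of users' choices. Suppose that a policy allows a union of some of $m$ given sets, and that each user picks her favorite allowed password. Then $O(m\log(m/\delta)/\epsilon^2)$ samples suffice to find, with probability at least $1-\delta$, a policy that minimizes the success probability of one guess up to an additive $\epsilon$. We give a short, self-contained proof whose only tail estimate is Markov's inequality, applied to a function of a single binomial variable. One extra recursive call yields a complete proof of their extension to any constant number of guesses, which was originally sketched.

## 1. Introduction

Picture an administrator with a list of twenty ways for a password to qualify: it may be long, or contain two symbols, or avoid dictionary words. She must decide which of them to accept. There are about a million combinations and far more passwords, and she can test a combination only by asking some users to register under it.

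Blocki et al. [2013] proved that twenty tests are enough, each with a number of users that does not depend on the number of possible passwords. The administrator begins by accepting every rule. After each test she withdraws the rules that admit the most frequent password, and at the end she adopts the policy that tested best.

The work in their proof lies in showing that no password, among the huge number of rare ones, looks popular by accident. The usual additive Chernoff bound charges every password the same failure probability, so a union bound pays for the whole password space. They get around this by treating each scale of popularity separately. Our question is:

> *Can a plain union bound over all passwords prove the theorem?*

It can, once each password is charged in proportion to its own probability.

### 1.1 Our Model

We work in the sampling model of Blocki et al.

**Goal.** We minimize the total probability of the $k$ most likely passwords. This is the chance that an attacker with $k$ guesses breaks into a random account.

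**User model.** Users have arbitrary rankings of the passwords, and each takes her best allowed option. We may announce a policy and observe the choice of a random user.

**Policy structure.** We are given $m$ sets of passwords, called *positive rules*. A policy activates some of them and allows their union.

### 1.2 Our Results

Theorem 3.1 is the main theorem of Blocki et al. (their Theorem 5.1), which concerns $k=1$. We prove it for their algorithm and with their stated sample bound. The proof rests on one inequality: in $s$ samples, the frequency of a password of probability $q$ is off by $\eta\in(0,1]$ or more with probability at most
$$q\cdot\frac{2}{e^{s\eta^2/4}-1}.$$
The values of $q$ sum to one, so the union bound over passwords costs nothing.

Theorem 3.3 is their extension to constant $k$ (their Theorem 5.3). Here we also simplify the algorithm, and we obtain the explicit bound of $O(m^k\log(m/\delta)/\epsilon^2)$ samples. Table I lists the steps that are replaced.

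**Table I.** Ingredients of the proofs.

| Step | Blocki et al. | This paper |
|---|---|---|
| Estimating all passwords at once | Dyadic buckets, a Chernoff bound and a size bound per bucket, a sum over buckets, and a separate case for popular passwords | One application of Markov's inequality, the same for every password |
| Handling constant $k$ | Learn a candidate set, enumerate its $k$-subsets and a threshold, and run elimination for each guess (sketch) | Add a second recursive call |

### 1.3 Related Work

The elimination algorithm is due to Blocki et al. So are two ideas that we take from their analysis of known preferences (their Theorems 3.2 and 3.3): examining the last policy that contains the optimum, and comparing against the optimum's $k$th largest probability. Greedy elimination also computes the degeneracy of a graph [Matula and Beck 1983], and Eppstein [2025] treats it for general monotone bottleneck problems. Our recursion for constant $k$ is a bounded search tree of the standard kind.

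We know of no later proof of the sampling theorem. The shortest one we can assemble from the literature replaces the buckets by the known fact that $O(\log(1/\delta)/\eta^2)$ samples estimate all probabilities of a discrete distribution to within $\eta$; see Canonne [2020] and Kontorovich and Painsky [2025]. That fact is usually derived from the Dvoretzky–Kiefer–Wolfowitz inequality [Dvoretzky et al. 1956; Massart 1990], or from a bound on the expected error together with the martingale inequality of McDiarmid [1989]. These routes give better constants, but they move the work into a theorem about the joint behavior of all the counts. Our argument considers one count at a time and takes a few lines in full.

Other routes are also available. Kontorovich and Painsky sum high moments over the symbols, using estimates for binomial central moments. Chebyshev's inequality with the median trick works as well, but it adds an amplification stage and analyzes a different algorithm. Dyadic buckets remain in use for the related task of estimating min-entropy [Adibi and Krysta 2026].

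The device behind our inequality is borrowed from random matrix theory. Hsu et al. [2012] and Minsker [2017] remove dimension factors by applying Markov's inequality to $e^x-x-1$, which vanishes at zero, in place of $e^x$; see also Tropp [2015, Chapter 7]. Claim 3.2 is a scalar, two-sided version of their argument. It uses the hyperbolic cosine, as Pinelis [1994] does for vector-valued martingales. Our contribution is the resulting proof of the sampling theorem and the recursion for constant $k$. None of the cited results is assumed below.

## 2. A Model of Password Composition Policies

Let $\mathcal P$ be a finite set of passwords, and let $R_1,\dots,R_m\subseteq\mathcal P$ be nonempty rules. We take $m\ge2$, since otherwise there is nothing to choose. A nonempty set $S\subseteq[m]$ defines the policy $\mathcal A_S=\bigcup_{j\in S}R_j$.

In the *ranking model*, a user's ranking of $\mathcal P$ is drawn from an unknown distribution. We write $\Pr[w\mid\mathcal A]$ for the probability that $w$ is her highest-ranked member of $\mathcal A$. A user keeps her password when a policy is tightened in a way that still allows it, so
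$$\Pr[w\mid\mathcal A_S]\le\Pr[w\mid\mathcal A_T]\qquad\text{whenever } T\subseteq S\text{ and } w\in\mathcal A_T. \tag{1}$$

For $1\le k\le|\mathcal P|$, let $p(k,\mathcal A)$ be the sum of the $k$ largest values of $\Pr[\,\cdot\mid\mathcal A]$. Fix a nonempty $S^*\subseteq[m]$ that minimizes $p(k,\mathcal A_{S^*})$. A set $S$ is a *$(1,\epsilon)$-approximation* if $p(k,\mathcal A_S)\le p(k,\mathcal A_{S^*})+\epsilon$. Throughout, $\epsilon,\delta\in(0,1)$.

At unit cost, an algorithm may test whether $w\in R_j$, compare two passwords, or draw a sample from $\Pr[\,\cdot\mid\mathcal A_S]$. A *batch* for $S$ consists of $s$ fresh independent samples. Its *frequency* $f(v)$ is the fraction of them equal to $v$; only nonzero frequencies need to be stored. The batch is *$\eta$-accurate* if
$$\bigl|f(v)-\Pr[v\mid\mathcal A_S]\bigr|\le\eta\qquad\text{for all } v\in\mathcal P.$$

## 3. Efficient Sampling Algorithms

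We begin with the main theorem and then extend it to several guesses.

### 3.1 Positive Rules: Efficient Algorithm for $k=1$

**Algorithm 1** SampleAndEliminate [Blocki et al. 2013]

1. Set $S_1\gets[m]$.
2. For $i=1,2,\dots$, as long as $S_i\neq\emptyset$:
   - Draw a batch for $S_i$. Let $w_i$ be a most frequent password and $\hat p_i$ its frequency.
   - Set $S_{i+1}\gets S_i\setminus\{j: w_i\in R_j\}$.
3. Return $S_r$, where $r$ minimizes $\hat p_r$.

**Theorem 3.1.** *In the ranking model with positive rules and $k=1$, Algorithm 1 with any batch size $s\ge16\epsilon^{-2}\ln(1+2m/\delta)$ returns a $(1,\epsilon)$-approximation with probability at least $1-\delta$. With the least such $s$, it uses $O(m\log(m/\delta)/\epsilon^2)$ samples and time polynomial in $m$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* The password $w_i$ was sampled, so it lies in an active rule. Each round therefore removes a rule, and there are at most $m$ rounds. This gives the sample and time bounds.

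For correctness we use the following claim, whose short proof appears in full in the appendix.

**Claim 3.2.** *If $X\sim\mathrm{Bin}(s,q)$ and $0<\eta\le1$, then $\Pr\bigl[|X-sq|\ge s\eta\bigr]\le 2q/(e^{s\eta^2/4}-1)$.*

Summing the claim over all passwords shows that, whatever happened before a batch was drawn,
$$\Pr[\text{the batch is not $\eta$-accurate}]\le\frac{2}{e^{s\eta^2/4}-1}. \tag{2}$$
For $\eta=\epsilon/2$ this is at most $\delta/m$. So with probability at least $1-\delta$ all batches are $\epsilon/2$-accurate, which we now assume.

Let $i$ be the last round with $S^*\subseteq S_i$. This round removes a rule of $S^*$, so $w_i\in\mathcal A_{S^*}$. Using accuracy, the choice of $r$, accuracy again, and (1), we get
$$p(1,\mathcal A_{S_r})\le\hat p_r+\tfrac\epsilon2\le\hat p_i+\tfrac\epsilon2\le\Pr[w_i\mid\mathcal A_{S_i}]+\epsilon\le\Pr[w_i\mid\mathcal A_{S^*}]+\epsilon .$$
The last expression is at most $p(1,\mathcal A_{S^*})+\epsilon$. ∎

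The proof also covers the pseudocode printed by Blocki et al., after correcting two misprints: its final $\arg\max$ should be $\arg\min$, and its test $w^*\in S_j$ should be $w^*\in R_j$. That version stops early if $\hat p_i\le\epsilon/2$, in which case accuracy gives $p(1,\mathcal A_{S_i})\le\epsilon$. It also takes the larger batch size $100\epsilon^{-2}\log(4m/(\epsilon\delta))$. Theorem 3.1 permits this choice, and shows that the $1/\epsilon$ inside the logarithm is unnecessary.

### 3.2 Positive Rules: Efficient Algorithm for Constant $k$

With several guesses, it may pay to tolerate a popular password because the remaining ones are well spread out. We therefore try both options: ban the password, or add it to a set $G$ of tolerated passwords. Fewer than $k$ passwords ever need to be tolerated, which keeps the search small.

**Algorithm 2** BanOrTolerate

Run $\mathrm{Explore}([m],\emptyset)$ and return a recorded set of least score. The procedure $\mathrm{Explore}(S,G)$ is:

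1. If $S=\emptyset$ or $|G|=k$, end this call.
2. Draw a batch for $S$. Record $S$, with the sum of the $k$ largest frequencies as its *score*.
3. If some sample lies outside $G$, let $w$ be a most frequent password outside $G$, and run both of the following:
   - $\mathrm{Explore}(S\setminus\{j:w\in R_j\},\,G)$, which bans $w$;
   - $\mathrm{Explore}(S,\,G\cup\{w\})$, which tolerates $w$.

For $k=1$ the second call ends immediately, and we recover Algorithm 1.

**Theorem 3.3.** *Let $M=\binom{m+k}{k}-1$ and $s=\lceil16k^2\epsilon^{-2}\ln(1+2M/\delta)\rceil$. In the ranking model with positive rules, Algorithm 2 uses at most $Ms$ samples and returns a $(1,\epsilon)$-approximation with probability at least $1-\delta$. For constant $k$, it uses $O(m^k\log(m/\delta)/\epsilon^2)$ samples and time polynomial in $m$, $1/\epsilon$ and $\log(1/\delta)$.*

*Proof.* A call with $|S|\le x$ and $k-|G|=y$ draws, together with its descendants, at most $\binom{x+y}{y}-1$ batches. This is clear if $x=0$ or $y=0$. Otherwise it follows by induction from Pascal's identity, since banning lowers $x$ and tolerating lowers $y$. Thus there are at most $M$ batches, which gives the sample and time bounds.

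Put $\eta=\epsilon/(2k)$. By (2), all batches are $\eta$-accurate with probability at least $1-\delta$. We assume that they are.

Write $q^*(v)=\Pr[v\mid\mathcal A_{S^*}]$. Let $t$ be the $k$th largest entry of $q^*$, and let $H=\{v:q^*(v)>t\}$. Then $|H|<k$ and $H\subseteq\mathcal A_{S^*}$. Say that a call is *consistent* if $S\supseteq S^*$ and $G\subseteq H$. The initial call is consistent, and every consistent call draws a batch. Take a deepest consistent call, with frequencies $f$. We show that
$$f(v)\le\max\{q^*(v),t\}+\eta\qquad\text{for all } v\in\mathcal P. \tag{3}$$

By accuracy and (1), every $v\in\mathcal A_{S^*}$ satisfies $f(v)\le q^*(v)+\eta$. This covers $v\in G$, and (3) is trivial when $f(v)=0$. In the remaining case $v$ is a sampled password outside $G$, so the call branches on some $w$ with $f(v)\le f(w)$. Neither child is consistent. For the first child this means $w\in\mathcal A_{S^*}$, and for the second it means $w\notin H$. Hence $f(v)\le f(w)\le q^*(w)+\eta\le t+\eta$, which proves (3).

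Raising the entries of $q^*$ that are below $t$ up to $t$ does not change the sum of its $k$ largest entries. By (3), our call therefore has score at most $p(k,\mathcal A_{S^*})+k\eta$. The returned set $\hat S$ has a score that is no larger. By accuracy, $p(k,\mathcal A_{\hat S})$ exceeds that score by at most $k\eta$. Thus $p(k,\mathcal A_{\hat S})\le p(k,\mathcal A_{S^*})+\epsilon$. ∎

## 4. Discussion

**What do we need from the users?** The proofs use the ranking model only through (1). They apply to any behavior in which tightening a policy cannot make a surviving password less likely. This includes the normalization model of Blocki et al., where $\Pr[w\mid\mathcal A]=\Pr[w]/\Pr[\mathcal A]$ for $w\in\mathcal A$, provided that every rule has positive probability.

**Known preferences.** If the rankings of $n$ users are given, Algorithm 2 can use their actual choices as its batch. The proof of Theorem 3.3 then applies with $\eta=0$. It yields an exactly optimal policy after at most $nM$ queries for a user's favorite allowed password. This recovers Theorem 3.2 of Blocki et al. without shortening the preference lists or enumerating $k$-subsets of passwords.

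**Open questions.** The factor $\log m$ in Theorem 3.1 comes from the union bound over rounds. Can adaptive batch sizes remove it? For general $k$, can the factor $m^k$ in the running time be replaced by a function of $k$ times a fixed polynomial in $m$?

## A. Missing Proof

**Reminder of Claim 3.2.** *If $X\sim\mathrm{Bin}(s,q)$ and $0<\eta\le1$, then $\Pr\bigl[|X-sq|\ge s\eta\bigr]\le 2q/(e^{s\eta^2/4}-1)$.*

*Proof of Claim 3.2.* Put $D=X-sq$ and $a=s\eta^2/4$. For $\lambda=\pm\eta/2$,
$$\mathbb E\,e^{\lambda D}=e^{-\lambda sq}\bigl(1+q(e^\lambda-1)\bigr)^s\le e^{sq(e^\lambda-1-\lambda)}\le e^{aq}\le1+q(e^a-1).$$
The three inequalities use, in order, $1+x\le e^x$, the bound $e^\lambda-1-\lambda\le\lambda^2$ for $|\lambda|\le1$, and the convexity of $q\mapsto e^{aq}$ on $[0,1]$. So the nonnegative variable
$$Z=\bigl(e^{\eta D/4}-e^{-\eta D/4}\bigr)^2=e^{\eta D/2}+e^{-\eta D/2}-2$$
has mean at most $2q(e^a-1)$. If $|D|\ge s\eta$, then $Z\ge(e^a-e^{-a})^2\ge(e^a-1)^2$. By Markov's inequality, this happens with probability at most $2q/(e^a-1)$. ∎
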